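\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sub-game perfect strategies for time-inconsistent control under model
uncertainty: a short proof of a corrected existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{lp{365pt}}
\hline\\[-.4em]
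\textsc{Abstract}: & Bielecki, Chen and Cialenco characterized sub-game perfect
strategies in time-inconsistent adaptive robust control with finitely many
actions, and stated that such strategies exist and have lower semi-analytic
value functions. The existence assertion is false as printed, because the worst
case need not be attained. We give a short proof, citing no selection theorem,
of the characterization and of a corrected existence theorem. For Borel and
mutually equivalent transition laws, the value functions are lower
semi-analytic, and there is a universally measurable pair of strategies that is
exact wherever the stage problem has a solution and $\eps$-optimal elsewhere.
If the stage problems have solutions, this pair is sub-game perfect. For a
compact parameter set, an elementary variant replaces equivalence by continuity
and growth conditions, gives Borel strategies, and covers the mean-variance
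portfolio problem.\\[.6em]
\textsc{Keywords}: & adaptive robust control, time inconsistency, sub-game
perfect strategies, measurable selection, mean-variance portfolio
selection.\\[.4em]
\textsc{MSC2020}: & 49L20, 93E20, 28B20, 91G10\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

The aim of this note is to simplify the proofs of the two main theorems of
Bielecki, Chen and Cialenco \cite{BCC20} on \textbf{time-inconsistent}
Markovian control under \textbf{model uncertainty}. Their Theorem~3.4
characterizes \textbf{sub-game perfect} pairs of strategies by Bellman
equations. Their Theorem~3.5 states that the value functions are lower
semi-analytic and that a sub-game perfect pair exists. Its hypotheses are that
the transition kernel is Borel (A1), the parameter set is compact (A2), and all
transition laws are equivalent (A3).

The existence assertion cannot be proved as printed, since it is false
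(Example~\ref{ex:counter}). The argument in \cite{BCC20} takes a limit point of
a minimizing sequence to be a minimizer, although the function being minimized
is only Borel. We prove the characterization (Theorem~\ref{th:bellman}) and the
lower semi-analyticity (Theorem~\ref{th:main}(a)) with no added hypothesis.
Under (A1) and (A3) we then construct a pair that is exact wherever the max-inf
problem of the stage has a solution, and $\eps$-optimal elsewhere. Existence
follows once the attainment asserted in \cite{BCC20}, or a weaker form of it, is
made an assumption.

The proof in \cite{BCC20} carries a semi-analytic value function through the
induction and appeals to eight results from \cite[Chapter~7]{BS78}, among them a
selection theorem. Ours carries only the vector of expectations of $F(X_T)$ and
$X_T$, which obeys a linear recursion. Every stage problem is then Borel, and
semi-analyticity is read off afterwards. The minimizer is selected by stopping a
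right-continuous curve at a first hitting time. Beyond basic measure theory we
need two classical facts: non-empty Borel sets are continuous images of
$\bN_0^{\bN}$, and analytic sets are universally measurable.

The note draws on three lines of earlier work.
\begin{itemize}
\item[1)] The \textit{model} combines the adaptive robust method of
\cite{BCCCJ19} with consistent planning \cite{Str55,BM14}. The use of (A3) to
pass to a Borel version is taken from \cite{BCC20}, where it is applied to the
expectation of $X_T$.

\item[2)] The closest \textit{existence theorem} is due to Bayraktar and Han
\cite{BH23}. It has no adversary, assumes setwise continuity and
inf-compactness, and rests on the selection theorem of \cite{Rie78}. That the
next value function cancels from the Bellman equation is also observed in
\cite[(2.6)]{BH23}. Our Theorem~\ref{th:borel} is a robust analogue of their
result.

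\item[3)] The \textit{selection results} that we prove are not new.
Lemma~\ref{lem:select} is contained in \cite[Proposition~7.50]{BS78}; see also
\cite{BP73}. Its proof is the least-element argument of Jankov and von Neumann
\cite{vN49}, run along a one-sided continuous parametrization of the kind that
goes back to Sierpi\'nski \cite{Sie27}. Section~\ref{sec:mv} uses the
lexicographic selection of Filippov \cite{Fil62}, and reproves a case of the
measurable maximum theorem \cite[Theorem~18.19]{AB06}.
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:perfect} contains
the proofs of both main theorems, with existence treated in
Section~\ref{sec:existence}. Section~\ref{sec:mv} is a supplement on the
mean-variance problem, to which (A3) turns out not to apply.
Section~\ref{sec:conclusion} concludes.

\section{The time-inconsistent adaptive robust problem}\label{sec:model}

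We work in the setting of \cite[Section~2]{BCC20}. Fix a horizon $T\in\bN$ and
put $\cT'=\{0,\dots,T-1\}$. Let $A$ be a non-empty finite set of actions, listed
in some order, and let $\Theta\subset\bR^d$ be a non-empty Borel set of
parameters. An observed process $Z$ in $\bR^m$ is governed by one of the
measures $\bP_\theta$, $\theta\in\Theta$. The state $X$ and the estimator $C$
evolve by
\[
X_{t+1}=S(X_t,\varphi_t,Z_{t+1}),\qquad C_{t+1}=R(t,C_t,Z_{t+1}),
\]
with $S$ and $R$ Borel. Points of $E=\bR^n\times\bR^d$ are written $y=(x,c)$.
Let $Q(\,\cdot\mid t,y,a,\theta)$ be the law of
$(S(x,a,Z_{t+1}),R(t,c,Z_{t+1}))$ under $\bP_\theta$, and let
$Q^{a,\theta}_{y,t}f$ be the integral of a scalar or vector function $f$ against
it. Throughout we assume:
\begin{itemize}
\item[(A1)] For all $t$ and $a$, $Q(\,\cdot\mid t,y,a,\theta)$ is a Borel
stochastic kernel in $(y,\theta)$.
\end{itemize}

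The confidence regions $\tau(t,c)\subset\Theta$ are non-empty and compact. They
are measurable in the usual sense that $c\mapsto\dist(\theta,\tau(t,c))$ is
Borel for each $\theta$. This distance is continuous in $\theta$, hence jointly
Borel, and so
\[
\Gamma_t=\{(y,\theta):\ \theta\in\tau(t,c)\}
\]
is a Borel set. The strong robust problem is the case $\tau\equiv\Theta$.

A set or map is \textit{universally measurable} (u.m.) if it is measurable for
the completion of every Borel probability. A \textit{pair of strategies}
$(\varphi,\psi)$ consists of u.m.\ maps $\varphi_t:E\to A$ and
$\psi_t:E\to\Theta$, $t\in\cT'$, with $\psi_t(y)\in\tau(t,c)$. This is the class
in which \cite{BCC20} constructs its pair. The tail from time $t$ on is denoted
by $(\varphi^t,\psi^t)$. We write $(a;\varphi^{t+1})$ and $(\theta;\psi^{t+1})$
for the tails whose first moves, at the state under consideration, are $a\in A$
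and $\theta\in\tau(t,c)$.

A tail and a starting point $y$ at time $t$ determine a Markov chain with
transitions $Q(\,\cdot\mid s,y',\varphi_s(y'),\psi_s(y'))$, whose law we call
$\bQ^{\varphi,\psi}_{y,t}$. Given Borel functions $F,G:\bR^n\to\bR$, the
criterion is
\[
J_t(y,\varphi^t,\psi^t)=\bE_{\bQ^{\varphi,\psi}_{y,t}}F(X_T)
+G\big(\bE_{\bQ^{\varphi,\psi}_{y,t}}X_T\big),\qquad J_T(y)=F(x)+G(x).
\]
As in \cite{BCC20}, all such expectations are assumed to be well defined, which
we take to mean finite. The mean-variance criterion corresponds to $n=1$,
$F(x)=x-\gamma x^2$ and $G(x)=\gamma x^2$, with $\gamma>0$.

\section{Sub-game perfect strategies}\label{sec:perfect}

\begin{definition}[{\cite[Definition~3.1]{BCC20}}]
A pair $(\varphi,\psi)$ is \textit{sub-game perfect} if, for all $t\in\cT'$ and
$y\in E$,
\begin{equation}\label{eq:perfect}
J_t(y,\varphi^t,\psi^t)=\max_{a\in A}\ \inf_{\theta\in\tau(t,c)}
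J_t\big(y,(a;\varphi^{t+1}),(\theta;\psi^{t+1})\big).
\end{equation}
Its \textit{value functions} are $V_t=J_t(\,\cdot\,,\varphi^t,\psi^t)$,
$t=0,\dots,T$.
\end{definition}

For any pair put
\[
u_t(y)=\bE_{\bQ^{\varphi,\psi}_{y,t}}\big(F(X_T),X_T\big)\in\bR\times\bR^n,
\qquad \Phi(f,g)=f+G(g),
\]
so that $J_t=\Phi(u_t)$. Conditioning on the first step gives
\begin{equation}\label{eq:u}
u_T(y)=(F(x),x),\qquad u_t(y)=Q^{\varphi_t(y),\psi_t(y)}_{y,t}u_{t+1}.
\end{equation}
In the same way,
$J_t(y,(a;\varphi^{t+1}),(\theta;\psi^{t+1}))=h_t(y,a,\theta)$, where we set
\[
h_t(y,a,\theta)=\Phi\big(Q^{a,\theta}_{y,t}u_{t+1}\big),\qquad
I_t(y,a)=\inf_{\theta\in\tau(t,c)}h_t(y,a,\theta),\qquad
M_t(y)=\max_{a\in A}I_t(y,a).
\]
These three functions depend only on $(\varphi^{t+1},\psi^{t+1})$, and
\eqref{eq:perfect} reads
\begin{equation}\label{eq:stage}
h_t\big(y,\varphi_t(y),\psi_t(y)\big)=M_t(y).
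\end{equation}
The Bellman equations are \eqref{eq:u} and \eqref{eq:stage} in other variables.

\begin{theorem}\label{th:bellman}
Assume \textup{(A1)}. A pair $(\varphi,\psi)$ is sub-game perfect if and only if
there are u.m.\ functions $V_t:E\to\bR$ and $g_t:E\to\bR^n$ such that, for all
$t\in\cT'$ and $y\in E$,
\begin{align}
V_t(y)&=\max_{a\in A}\ \inf_{\theta\in\tau(t,c)}H_t(y,a,\theta),\label{eq:B1}\\
V_t(y)&=H_t\big(y,\varphi_t(y),\psi_t(y)\big),\qquad
g_t(y)=Q^{\varphi_t(y),\psi_t(y)}_{y,t}g_{t+1},\label{eq:B2}\\
V_T(y)&=F(x)+G(x),\qquad g_T(y)=x,\label{eq:B3}
\end{align}
where
$H_t(y,a,\theta)=Q^{a,\theta}_{y,t}(V_{t+1}-G\circ g_{t+1})
+G(Q^{a,\theta}_{y,t}g_{t+1})$.
Moreover, for any pair, the only solution of \eqref{eq:B2}--\eqref{eq:B3} is
$V_t=J_t(\,\cdot\,,\varphi^t,\psi^t)$,
$g_t(y)=\bE_{\bQ^{\varphi,\psi}_{y,t}}X_T$.
\end{theorem}

\begin{proof}
Substitute $f_t=V_t-G\circ g_t$. Then
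$H_t=\Phi\big(Q^{a,\theta}_{y,t}(f_{t+1},g_{t+1})\big)$, and
\eqref{eq:B2}--\eqref{eq:B3} say exactly that $(f_t,g_t)$ solves the recursion
\eqref{eq:u}, that is, $(f_t,g_t)=u_t$. For this solution $H_t=h_t$ and
$V_t=J_t$, so \eqref{eq:B1} is \eqref{eq:perfect}.
\end{proof}

Splitting the first integral in $H_t$ into two gives the form stated in
\cite[Theorem~3.4]{BCC20}.

\subsection{Existence}\label{sec:existence}

The further assumptions of \cite{BCC20} are:
\begin{itemize}
\item[(A2)] $\Theta$ is compact.
\item[(A3)] The measures $Q(\,\cdot\mid t,y,a,\theta)$, over all
$t,y,a,\theta$, have the same null sets.
\end{itemize}
They do not imply that a sub-game perfect pair exists.

\begin{example}\label{ex:counter}
Let $T=n=m=d=1$, $A=\{0\}$, $\tau\equiv\Theta=[0,1]$, $S(x,a,z)=z$ and
$R\equiv0$. Put $k(\theta)=\theta$ for $\theta>0$ and $k(\theta)=2$ otherwise.
Take i.i.d.\ $Z_t\sim N(\theta,1)$, $F=0$ and $G=k$. Then (A1)--(A3) hold, and
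$h_0(y,0,\theta)=k(\theta)>0=M_0(y)$ for all $\theta$. Hence no pair satisfies
\eqref{eq:stage}. Continuity of $F$ and $G$ would not help: the mean-variance
criterion with $Z_t\sim N(k(\theta),1)$ gives $h_0=k(\theta)-\gamma$, and again
there is no sub-game perfect pair. \hfill$\square$
\end{example}

Say that $M_t(y)$ is \textit{attained} if $h_t(y,a,\theta)=I_t(y,a)=M_t(y)$ for
some $a\in A$ and $\theta\in\tau(t,c)$. The missing hypothesis is the following.
\begin{itemize}
\item[(A4)] If $t\in\cT'$ and the tail $(\varphi^{t+1},\psi^{t+1})$ satisfies
\eqref{eq:perfect} at all times after $t$, then $M_t(y)$ is attained for every
$y$.
\end{itemize}
The proof in \cite{BCC20} asserts more, namely that the infimum $I_t(y,a)$ is
attained for every $a$. Assumption (A4) holds, for instance, when the functions
$h_t(y,a,\cdot)$ are lower semicontinuous.

A set is \textit{analytic} if it is the image of a Borel subset of a Polish
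space under a Borel map. A function $V$ is \textit{lower semi-analytic}
(l.s.a.) if $\{V<b\}$ is analytic for all $b\in\bR$. For $\eps>0$ write
$v^{(\eps)}=v+\eps$ if $v\in\bR$, and $v^{(\eps)}=-1/\eps$ if $v=-\infty$. Our
main result is the following.

\begin{theorem}\label{th:main}
Assume \textup{(A1)} and \textup{(A3)}.
\begin{itemize}
\item[\textup{(a)}] The value functions $V_0,\dots,V_T$ of every sub-game
perfect pair are l.s.a.
\item[\textup{(b)}] For every $\eps>0$ there is a pair $(\varphi,\psi)$ such
that, for all $t\in\cT'$ and $y\in E$, the action $\varphi_t(y)$ maximizes
$I_t(y,\cdot)$ and
\[
M_t(y)\le J_t(y,\varphi^t,\psi^t)\le M_t(y)^{(\eps)},
\]
with equality on the left whenever $M_t(y)$ is attained.
\item[\textup{(c)}] If \textup{(A4)} also holds, this pair is sub-game perfect.
\end{itemize}
\end{theorem}

The proof relies on two classical facts about Polish spaces.
\begin{itemize}
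\item[(F1)] Every non-empty Borel set is a continuous image of $\bN_0^{\bN}$,
where $\bN_0=\{0,1,\dots\}$ \cite[Theorem~13.7]{Kec95}.
\item[(F2)] Every analytic set is u.m.\
\cite[Proposition~14.4 and Theorem~21.10]{Kec95}.
\end{itemize}
We also use that compositions of u.m.\ maps are u.m. Indeed, let $f$ be a u.m.\
map, $U$ a u.m.\ set and $\nu$ a probability. Then $U$ lies between two Borel
sets of equal $\nu\circ f^{-1}$-measure, so $f^{-1}(U)$ is $\nu$-measurable.

\begin{lemma}\label{lem:select}
Let $\Gamma\subset E\times\bR^d$ be Borel with non-empty sections $\Gamma_y$,
let $h:\Gamma\to\bR$ be Borel, and let $\eps>0$. Then
$I(y)=\inf_{\theta\in\Gamma_y}h(y,\theta)$ is u.m., and there is a u.m.\ map
$\vartheta$ with $\vartheta(y)\in\Gamma_y$ such that $h(y,\vartheta(y))=I(y)$
if the infimum is attained, and $h(y,\vartheta(y))\le I(y)^{(\eps)}$ otherwise.
\end{lemma}

\begin{proof}
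The set $\{I<b\}$ is the projection of $\{h<b\}$, so $I$ is u.m.\ by (F2).

Each $s\in[0,1)$ has one binary expansion with infinitely many zeros. It
consists of $k_1$ ones and a zero, then $k_2$ ones and a zero, and so on. The
map $s\mapsto(k_1,k_2,\dots)$ is onto $\bN_0^{\bN}$, and it is right-continuous
because each binary digit is. Composing it with the map from (F1), we get a
right-continuous, hence Borel, curve $s\mapsto(y_s,\theta_s,v_s)$ whose range is
the epigraph $\{(y,\theta,v)\in\Gamma\times\bR:\ h(y,\theta)\le v\}$.

For $y\in E$ and $v\in[-\infty,\infty)$ consider the hitting time
\[
\eta(y,v)=\inf\{s\in[0,1):\ (y_s,v_s)=(y,v)\},\qquad \inf\emptyset=1 .
\]
Thus $\eta(y,v)<1$ exactly when $h(y,\theta)\le v$ for some
$\theta\in\Gamma_y$. In that case the infimum is a minimum, by right-continuity.
For $b\le1$ the set $\{\eta<b\}=\{(y_s,v_s):s<b\}$ is analytic, so $\eta$ is
u.m.

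Put $\ell(y)=I(y)$ if $\eta(y,I(y))<1$, that is, if $I(y)$ is attained, and put
$\ell(y)=I(y)^{(\eps)}$ otherwise. In both cases $\eta(y,\ell(y))<1$. The map
$\vartheta(y)=\theta_{\eta(y,\ell(y))}$ is u.m.\ as a composition, and
$(y,\vartheta(y),\ell(y))$ lies in the epigraph, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that $h_t$ is Borel, whatever the tail. The function $u_T$ is
Borel. Suppose that $u_{t+1}$ is u.m. It then agrees with a Borel function
$\bar u$ almost everywhere for one of the measures in (A3), and therefore for
all of them. So $Q^{a,\theta}_{y,t}u_{t+1}=Q^{a,\theta}_{y,t}\bar u$, which is
Borel in $(y,\theta)\in\Gamma_t$ by (A1). Consequently $h_t(\cdot,a,\cdot)$ is
Borel on $\Gamma_t$. Also $u_t$ is u.m.\ by \eqref{eq:u}, so the argument can be
repeated at time $t-1$.

(a) The function $V_T$ is Borel, and $V_t=M_t$ for $t<T$. We have $M_t(y)<b$ if
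and only if there are points $\theta_a\in\tau(t,c)$, $a\in A$, with
$h_t(y,a,\theta_a)<b$ for every $a$. So $\{V_t<b\}$ is the projection of a Borel
subset of $E\times(\bR^d)^A$.

(b) We go backwards in time. Given $(\varphi^{t+1},\psi^{t+1})$, apply
Lemma~\ref{lem:select} to $h_t(\cdot,a,\cdot)$ for each $a\in A$, and call the
resulting map $\vartheta_a$. Among the maximizers of $I_t(y,\cdot)$, let
$\varphi_t(y)$ be the first one for which $h_t(y,a,\vartheta_a(y))$ is least.
Put $\psi_t(y)=\vartheta_{\varphi_t(y)}(y)$. Both maps are u.m., since only
finitely many u.m.\ functions are compared. For each maximizer $a$, the number
$h_t(y,a,\vartheta_a(y))$ lies between $M_t(y)$ and $M_t(y)^{(\eps)}$, and it
equals $M_t(y)$ if the infimum $I_t(y,a)$ is attained. The least of these
numbers is $J_t(y,\varphi^t,\psi^t)$, which proves (b).

(c) If \eqref{eq:perfect} holds at all times after $t$, then by (A4) and (b) it
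holds at time $t$.
\end{proof}

\begin{remark}
The generality of the theorem makes some selection argument unavoidable. Let
$B\subset\bR\times[0,1]$ be Borel with non-empty vertical sections. Modify
Example~\ref{ex:counter} by taking $n=m=2$, $S(x,a,z)=(x_1,0)+z$,
$Z_t\sim N((0,\theta),\mathrm{Id})$, $F=0$ and $G=1-\mathbf 1_B$. Then
(A1)--(A4) hold, and a pair is sub-game perfect exactly when
$(x_1,\psi_0(y))\in B$ for all $y$. Some such sets $B$ contain no Borel graph
\cite{Bla68}, so u.m.\ strategies cannot be replaced by Borel ones.
\end{remark}

\begin{remark}
We attach the value functions to a pair because they can depend on it, contrary
to a comment in \cite[Section~3]{BCC20}. Take $T=2$, $A=\{-1,1\}$,
$S(x,a,z)=a+z$, $R\equiv0$, $F=0$, $G(x)=x^2$, and standard normal $Z_t$ for
every $\theta$. Then $h_1\equiv1$, so every $\varphi_1$ is optimal. The choice
$\varphi_1\equiv1$ gives $V_0=1$, while $\varphi_1(y)=\operatorname{sign}x$
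gives $V_0=\bP(|Z_1|<1)^2$.
\end{remark}

\section{Application to mean-variance portfolio selection}\label{sec:mv}

In the portfolio problem of \cite[Section~4]{BCC20}, $X$ is the wealth,
$A\subset[0,1]$, the interest rate is $r>-1$, and
\[
S(x,a,z)=x\big((1-a)(1+r)+ae^z\big).
\]
The $Z_t$ are i.i.d.\ $N(\mu,\sigma^2)$ and the criterion is the mean-variance
one. Here (A3) fails as soon as $A$ contains some $a<1$. For $x>0$, the support
of the next wealth has left endpoint $x(1-a)(1+r)$, which varies with $x$. The
verification in \cite{BCC20} compares only measures with the same $(t,y,a)$. We
therefore replace (A3) and (A4) by a condition on the data.
\begin{itemize}
\item[(A5)] $G$ is continuous, and there are a Borel $w:E\to[1,\infty)$ and a
constant $K$ such that, for all $t,y,a,\theta$,
\[
|F(x)|+|x|\le w(y),\qquad Q^{a,\theta}_{y,t}w\le Kw(y).
\]
Moreover, $\theta\mapsto Q^{a,\theta}_{y,t}f$ is continuous on $\Theta$ for
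every Borel $f$ with $|f|\le w$.
\end{itemize}
Under (A5) the same induction needs no analytic sets.

\begin{theorem}\label{th:borel}
In the general model of Section~\ref{sec:model}, assume \textup{(A1)},
\textup{(A2)} and \textup{(A5)}. Then there is a sub-game perfect pair whose
strategies and value functions are Borel.
\end{theorem}

\begin{proof}
Call a real function on $E\times\Theta$ \textit{Carath\'eodory} if it is Borel
in $y$ and continuous in $\theta$. Let $h$ and $\rho\ge0$ be Carath\'eodory,
with $\rho(y,\cdot)$ having a zero for each $y$. If $D$ is a countable dense
subset of $\Theta$, then
\begin{equation}\label{eq:penalty}
I(y):=\min\{h(y,\theta):\ \rho(y,\theta)=0\}
=\sup_{j\in\bN}\ \inf_{\theta\in D}\big(h(y,\theta)+j\rho(y,\theta)\big).
\end{equation}
To see this, fix $y$ and let $L$ be the right side. By continuity $D$ may be
replaced by $\Theta$, so $L\le I(y)$. If $\theta_j$ minimizes $h+j\rho$ over
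$\Theta$, then $h(y,\theta_j)\le L$ and $j\rho(y,\theta_j)$ stays bounded. A
cluster point of $(\theta_j)$ therefore has $\rho=0$ and $h\le L$, whence
$I(y)\le L$. By \eqref{eq:penalty}, $I$ is Borel. So $\rho+|h-I|$ is again
Carath\'eodory, and its zeros are the minimizers in \eqref{eq:penalty}.

Now suppose that $u_{t+1}$ is Borel and bounded by a multiple of $w$, as $u_T$
is. By (A1) and (A5), each $h_t(\cdot,a,\cdot)$ is Carath\'eodory. Start from
$\rho=\dist(\theta,\tau(t,c))$ and apply the preceding step $d+1$ times, updating
$\rho$ each time: first to $h_t(\cdot,a,\cdot)$, then to each coordinate of
$\theta$ in turn. The first minimum is $I_t(y,a)$. The other $d$ minima are the
coordinates of the lexicographically least minimizer $\vartheta_a(y)$. All of
them are Borel in $y$.

Let $\varphi_t(y)$ be the first maximizer of $I_t(y,\cdot)$, and put
$\psi_t(y)=\vartheta_{\varphi_t(y)}(y)$. These maps are Borel and satisfy
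\eqref{eq:stage}. By \eqref{eq:u}, (A1) and (A5), $u_t$ is Borel and bounded by
a multiple of $w$. This completes the induction, and $V_t=\Phi(u_t)$ is Borel.
\end{proof}

It remains to check the hypotheses in the two cases considered in \cite{BCC20}.
In both, $R$ is Borel and the confidence regions have the form
\[
\tau(t,c)=\{\theta\in\Theta:\ t\,\chi(\pi(c),\theta)\le\kappa\}.
\]
Here $\kappa>0$ and $\pi$ is the projection onto $\Theta$. The estimator stays
in $\Theta$, so $\pi$ serves only to define $\tau$ on all of $\bR^d$.

\smallskip\noindent
\textit{\textbf{Case I.}} The variance $\sigma^2>0$ is known, $\theta=\mu$
ranges over a compact interval, and $\chi(c,\mu)=(c-\mu)^2/\sigma^2$.

\smallskip\noindent
\textit{\textbf{Case II.}} The parameter $\theta=(\mu,\sigma^2)$ ranges over a
compact rectangle in $\bR\times(0,\infty)$, $c=(c',c'')$, and
$\chi(c,\theta)=(c'-\mu)^2/c''+(c''-\sigma^2)^2/(2(c'')^2)$.

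\smallskip
In either case $\tau(t,c)$ contains $\pi(c)$, and $\tau(t,\cdot)$ has a closed
graph. Since $\Theta$ is compact, $\dist(\theta,\tau(t,c))$ is lower
semicontinuous in $c$, hence Borel. Let $p_\theta$ be the normal density. It is
continuous in $(\theta,z)$, and $p_\theta(z)\le\beta e^{-\delta z^2}$ for some
$\beta,\delta>0$ independent of $\theta$. We have
\[
Q^{a,\theta}_{y,t}f=\int_\bR f\big(S(x,a,z),R(t,c,z)\big)\,p_\theta(z)\,dz ,
\]
so (A1) follows from Fubini's theorem. The weight $w(y)=(1+\gamma)(1+x^2)$
satisfies
\[
|F(x)|+|x|\le w(y),\qquad
w\big(S(x,a,z),R(t,c,z)\big)\le(2+r+e^z)^2\,w(y).
\]
Integration gives the constant $K$ in (A5), and dominated convergence gives the
continuity. By Theorem~\ref{th:borel}, the mean-variance problem has a Borel
sub-game perfect pair in both cases.

\section{Concluding remarks}\label{sec:conclusion}

Under (A1) and (A3), measurability never obstructs the backward construction of
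a sub-game perfect pair. The construction can fail only where a worst case is
not attained, and compactness of $\Theta$ does not prevent that. Assumption (A4)
concerns the stage problems rather than the data, whereas (A2) and (A5) can be
checked directly. Both existence proofs use that $A$ is finite, and we have not
treated compact action sets.

\end{document}
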